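\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}
\title{Variational Bayesian Adaptive Metropolis Algorithm Without Covariance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variational Bayesian adaptive Metropolis (VBAM) algorithm learns its proposal covariance with an adaptive Kalman filter. Its strong law of large numbers is known for bounded functions and compactly supported targets, when fixed bounds are imposed on the covariance and the scale. Here a strong law with a polynomial rate is proved for all square integrable functions and for targets of unbounded support, with no drift condition. For the default random walk model both covariance bounds are removed, and for smooth targets the scale bounds are removed too. For general models the lower covariance bound is removed. The law holds even though the covariance can collapse: for every bounded, compactly supported density, the unconstrained algorithm with Gaussian proposals and fixed scale $\lambda$ satisfies $\Sigma_k\sim Q/\log k$ with positive probability, where $Q$ is the process noise covariance. This produces a sharp threshold. The strong law holds if the widest gap in the support, measured in the norm defined by $Q$, is less than $\sqrt{2\lambda}$, and fails if it is greater.
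\end{abstract}
\end{frontmatter}

\section{Introduction}
Markov chain Monte Carlo (MCMC) methods estimate integrals by averaging along a simulated path. The quality of a random walk Metropolis estimate depends heavily on the proposal covariance, and adaptive algorithms \cite{HST} learn this matrix from the path itself.

Mbalawata, S\"arkk\"a, Vihola and Haario \cite{MSVH} suggested learning it with the variational Bayesian adaptive Kalman filter of \cite{SN,SH}. They proved a strong law of large numbers for the resulting VBAM algorithm. Their theorem concerns bounded functions and bounded, compactly supported densities. It also needs three safeguards: a lower bound on the covariance, an upper bound on the covariance, and a truncation of the scale factor.

In this article we prove a strong law without compact support and without the safeguards. The natural plan would be to show that the covariance stays away from zero by itself, but we prove that this is false. The filter can come to attribute all the movement of the chain to process noise, and its estimate of the measurement noise then tends to zero. However, the estimate cannot decay faster than $1/\log k$. We show that the sampler tolerates this decay, and we find the width of the gaps in the support at which it ceases to do so.

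Section~\ref{sec:review} surveys the available convergence results, and Section~\ref{sec:alg} specifies the algorithm. The two theorems are stated and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} checks their assumptions on several families of targets, and Section~\ref{sec:disc} discusses what remains open.

\section{Convergence of Adaptive Markov Chain Monte Carlo Methods}\label{sec:review}
The usual sufficient conditions for an adaptive sampler to converge are diminishing adaptation and containment \cite{RR}. Containment says that the mixing times of the kernels in use are bounded in probability. It is commonly obtained by restricting the parameter to a compact set and verifying a drift condition, which may be subgeometric \cite{AF}. Chotard \cite{Ch} assumes instead that the state and the parameter are bounded in probability.

The closest results on removing such restrictions concern the adaptive Metropolis (AM) algorithm, which uses the empirical covariance. Saksman and Vihola \cite{SV} removed the upper covariance bound, keeping the lower one, for targets with super-exponential tails and regular contours; see also \cite{FMP}. Vihola \cite{Vcollapse} showed that the lower bound can be dropped for certain one-dimensional targets, and in higher dimensions if the proposal has a fixed component. In \cite{Vscale} he removed the truncation of the scale, keeping both covariance bounds. Andrieu, Tadi\'c and Vihola \cite{ATV} proved recurrence of the state and the parameter under drift conditions. For VBAM we know of no result beyond \cite{MSVH}.

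Two new difficulties arise for VBAM. First, the filter mean is not a convex combination of the samples, so bounded samples do not obviously give a bounded covariance. Second, containment fails, and the mixing time after $n$ steps can be of order $n^\kappa$. The standard perturbation bound for the Poisson equation is quadratic in the mixing time \cite[Lemma~8]{LV}. It therefore requires $\kappa<1/2$, whereas the sharp threshold requires every $\kappa<1$.

We take from \cite{SV} the idea of letting bounds grow like a small power of $n$, and from \cite{Vscale} a martingale argument for the scale. Tracking an $L^2$ norm under slowly changing kernels goes back to work on simulated annealing \cite{HS}, where logarithmic schedules also have a critical constant \cite{Hajek}. Since our kernels depend on the path, we apply this method to a kernel embedding \cite{BT} of the joint law of the state and the parameter.

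\section{Adaptive Metropolis Algorithm with an Unconstrained Filter}\label{sec:alg}
\subsection{Variational Noise Adaptation}
Consider a linear state space model with dynamic matrices $A_k$, process noise covariances $Q_k$ and measurement matrices $H_k$. The measurements are the samples $\theta_k\in\R^d$. Fix $m_0$, $P_0>0$, $\Sigma_0>0$, $\nu_0>d+1$ and a number of passes $N\ge1$, and put $t_k=\nu_0+k-d-1$. The prediction step computes
\begin{align*}
m_k^-&=A_{k-1}m_{k-1}, & P_k^-&=A_{k-1}P_{k-1}A_{k-1}^T+Q_{k-1},\\
e_k&=\theta_k-H_km_k^-, & G_k&=H_kP_k^-H_k^T.
\end{align*}
The update step starts from $\Sigma^{(0)}=\Sigma_{k-1}$ and computes, for $j=1,\dots,N$,
\begin{align}
S^{(j)}&=G_k+\Sigma^{(j-1)},\qquad K^{(j)}=P_k^-H_k^T(S^{(j)})^{-1},\nonumber\\
m^{(j)}&=m_k^-+K^{(j)}e_k,\qquad P^{(j)}=P_k^--K^{(j)}S^{(j)}(K^{(j)})^T,\nonumber\\
t_k\Sigma^{(j)}&=t_{k-1}\Sigma_{k-1}+H_kP^{(j)}H_k^T+\xi^{(j)}(\xi^{(j)})^T,\label{eq:upd}
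\end{align}
where $\xi^{(j)}=\theta_k-H_km^{(j)}$. We denote the values at $j=N$ by $S_k,m_k,P_k,\xi_k,\Sigma_k$, and write $\hS_k=\Sigma^{(N-1)}$. Thus $(m_k,P_k)$ is an ordinary Kalman filter with measurement covariances $\hS_k$. When $P_k^-$ and $G_k$ are invertible, the standard Kalman identities give
\begin{gather}
H_kP^{(j)}H_k^T=\big(G_k^{-1}+(\Sigma^{(j-1)})^{-1}\big)^{-1},\qquad
\xi^{(j)}=\Sigma^{(j-1)}(S^{(j)})^{-1}e_k,\label{eq:kal}\\
m_k^TP_k^{-1}m_k+e_k^TS_k^{-1}e_k=(m_k^-)^T(P_k^-)^{-1}m_k^-+\theta_k^T\hS_k^{-1}\theta_k.\label{eq:lyap}
\end{gather}

In \cite{MSVH}, an update which violates the bounds $\mu_1I\le\Sigma_k\le\mu_2I$ is discarded. Then $\Sigma_k=\hS_k=\Sigma_{k-1}$, and $(m_k,P_k)$ is taken from the first pass. All the experiments in \cite{MSVH} use the random walk model $A_k=H_k=I$, $Q_k=Q>0$. We call this model, run with neither bound, the \emph{unconstrained filter}.

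\subsection{Variational Bayesian Adaptive Metropolis Algorithm}
Let $\pi$ be a probability density on $\R^d$. We also write $\pi$ for the corresponding measure, and take the density to vanish outside its support. Let $Z_1,Z_2,\dots$ be independent, with a common standard Gaussian or spherical Student distribution. Fix $\theta_0$ with $\pi(\theta_0)>0$, $\lambda_0>0$ and $\bar\alpha\in(0,1)$, and write $C_k=\lambda_k\Sigma_k$. Iteration $k$ is as follows.
\begin{enumerate}
\item Propose $\theta_*=\theta_{k-1}+C_{k-1}^{1/2}Z_k$.
\item With probability $\alpha_k=\min\{1,\pi(\theta_*)/\pi(\theta_{k-1})\}$ put $\theta_k=\theta_*$, and otherwise put $\theta_k=\theta_{k-1}$.
\item Pass $\theta_k$ to the filter to obtain $\Sigma_k$.
\item Put $\log\lambda_k=\log\lambda_{k-1}+\gamma_k(\alpha_k-\bar\alpha)$. If the scale is \emph{truncated}, project $\lambda_k$ onto a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ containing $\lambda_0$.
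\end{enumerate}
We assume $0\le\gamma_k\le\bar\gamma k^{-\tau}$ for some $\tau\in(0,1]$. A fixed scale $\lambda$ is the case $\gamma_k=0$, $\tau=1$, $\lambda_\pm=\lambda$. The history up to iteration $k$ is denoted by $\cF_k$.

\section{Proof of Convergence of VBAM Without Bounds}\label{sec:proof}
The first theorem applies to any filter which is admissible with some matrix $Q_*>0$ (Definition~\ref{def:adm}). The unconstrained filter is admissible with $Q_*=Q$ (Lemma~\ref{lem:ceil}). A wide class of general models is admissible when only the upper bound is kept (Lemma~\ref{lem:gen}). Lengths are measured in the norm $|x|=(x^TQ_*^{-1}x)^{1/2}$.

\begin{theorem}\label{th:main}
Let the filter be admissible, let $\pi$ be bounded, and assume the following.
\begin{itemize}
\item[(A1)] Either the scale is truncated, or $\pi$ is positive and continuously differentiable with $|\nabla\log\pi(x)|=O(|x|^{M_0})$ at infinity for some $M_0\ge0$.
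\item[(A2)] Either $\pi$ has bounded support, or $\tau=1$ and
\begin{align*}
&\textstyle\int|x|^p\pi(x)\,\ud x<\infty&&\text{for Student proposals},\\
&(\log R)^{-2}\log\pi(|x|>R)\to-\infty\ \text{ as }R\to\infty&&\text{for Gaussian proposals}.
\end{align*}
Here $p<\infty$ depends only on $d$, the settings of the algorithm and, for an untruncated scale, $M_0$.
\item[(A3)] If the proposals are Gaussian, then $\pi$ is $r$-connected (Definition~\ref{def:conn}), where $r^2<2\tau\lambda_-$ for a truncated scale and $r=0$ otherwise.
\end{itemize}
Then there is $\delta>0$ such that, for every $f\in L^2(\pi)$,
\[
\frac1n\sum_{k=1}^nf(\theta_k)=\int f(x)\pi(x)\,\ud x+O(n^{-\delta})\qquad\text{almost surely}.
\]
The total variation distance between the law of $\theta_n$ and $\pi$ is also $O(n^{-\delta})$.
\end{theorem}

In particular, with Student proposals and a fixed scale, only boundedness and a moment are required of $\pi$. The second theorem shows that the constant in (A3) is optimal for a fixed scale. If $\pi$ has compact support, let its \emph{gap} $\Delta(\pi)$ be the supremum of $\mathrm{dist}(\mathcal X_1,\mathcal X_2)$ over the partitions of the support into two non-empty sets. A connected support has gap zero.

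\begin{theorem}\label{th:sharp}
Consider the unconstrained filter with Gaussian proposals and a fixed scale $\lambda$. Let $\pi$ be bounded with compact support. The following hold for all initial values.
\begin{itemize}
\item[(i)] With positive probability, $(\log k)\Sigma_k\to Q$.
\item[(ii)] If $\Delta(\pi)<\sqrt{2\lambda}$, the conclusions of Theorem~\ref{th:main} hold.
\item[(iii)] If $\Delta(\pi)>\sqrt{2\lambda}$, there is a set of positive $\pi$-measure which, with positive probability, is never visited. The strong law therefore fails.
\end{itemize}
\end{theorem}

We now define the two notions used in Theorem~\ref{th:main}. The first is a deterministic property of the filter.

\begin{definition}[Admissible filter]\label{def:adm}
A filter is admissible with matrix $Q_*$ if there is a constant $b\ge1$ such that, for all input sequences in $\{\pi>0\}$ and all $k\ge1$,
\begin{itemize}
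\item[(F1)] $t_k\Sigma_k\ge t_{k-1}\Sigma_{k-1}$;
\item[(F2)] $\Sigma_k^{-1}\le(b+\log k)Q_*^{-1}$;
\item[(F3)] $\|\Sigma_k\|+k\|\Sigma_k-\Sigma_{k-1}\|\le R^b$ whenever $R\ge\max\{2+\log k,|\theta_1|,\dots,|\theta_k|\}$.
\end{itemize}
\end{definition}

We count $b$ among the settings of the algorithm. In Lemmas~\ref{lem:ceil} and~\ref{lem:gen} it does not depend on $\pi$. The second notion says that each point is linked to a common set by steps of length about $r$, along which the density does not drop much.

\begin{definition}[Connectivity]\label{def:conn}
Let $r\ge0$. The density $\pi$ is $r$-connected if for every $j\ge1$ there is $M$ such that, for each sufficiently large $R$, some set $D_0$ has the following property. For every $x$ with $|x|\le R$ and $\pi(x)>0$ there are measurable sets $D_1,\dots,D_\ell$ and $D_{\ell+1}=\{x\}$, with $0\le\ell\le R^M$, such that for $0\le i\le\ell$
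\[
\mathrm{vol}(D_i)\ge R^{-M},\qquad \inf_{D_i}\pi\ge R^{-M}\pi(x),\qquad
\sup_{y\in D_i,\,y'\in D_{i+1}}|y-y'|\le r+R^{-j}.
\]
\end{definition}

The law of $Z_k$ is spherical, so after a linear change of variables we may assume $Q_*=I$. The letter $c$ denotes finite positive constants which may change from line to line. Since $R\ge2$, constant factors can be absorbed into $R^c$.

The first three lemmas concern the filter alone. We begin with the lower bound, which is created by the process noise.

\begin{lemma}\label{lem:floor}
Suppose that $P_k^->0$ and $H_kQ_{k-1}H_k^T\ge I$ for all $k$. With or without covariance bounds, (F1) and (F2) hold, and (F2) also holds for each iterate $\Sigma^{(j)}$. Put
\[
\zeta_k=\big(1+(\xi^{(N)})^T\Sigma_{k-1}^{-1}\xi^{(N)}\big)/t_k,\qquad
\sigma_j=\|\Sigma_{k-1}^{-1/2}\Sigma^{(j)}\Sigma_{k-1}^{-1/2}\|.
\]
Then $\sigma_{j+1}\le1+c(1+\sigma_j)^4\zeta_k$. In particular, there is $\zeta_*\in(0,1)$ such that $\zeta_k\le\zeta_*$ implies
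\begin{equation}\label{eq:close}
(1-\zeta_k)\Sigma_{k-1}\le\Sigma^{(j)}\le(1+c\zeta_k)\Sigma_{k-1}\le2\Sigma_{k-1},\qquad 0\le j\le N.
\end{equation}
\end{lemma}
\begin{proof}
Property (F1) is clear from \eqref{eq:upd}. Define $y_0^{-1}=\|\Sigma_0^{-1}\|$ and $y_k^{-1}=y_{k-1}^{-1}+t_{k-1}^{-1}$, so that $y_k^{-1}=\log k+O(1)$ and $t_{k-1}(y_{k-1}-y_k)=y_{k-1}y_k\ge y_k^2$. Suppose that $\Sigma_{k-1}\ge y_{k-1}I$. Then $\Sigma^{(0)}\ge y_kI$. If $\Sigma^{(j)}\ge y_kI$, then \eqref{eq:upd}, \eqref{eq:kal} and $G_k\ge I$ give
\[
t_k\Sigma^{(j+1)}\ge\Big(t_{k-1}y_{k-1}+\frac{y_k}{1+y_k}\Big)I\ge(t_{k-1}y_{k-1}+y_k-y_k^2)I\ge t_ky_kI.
\]
This proves (F2) for all iterates.

For the remaining claims use coordinates in which $\Sigma_{k-1}=I$. All iterates are at least $(1-1/t_k)I\ge(t_0/t_1)I$. By \eqref{eq:kal},
\[
\xi^{(j+1)}=\Sigma^{(j)}(G_k+\Sigma^{(j)})^{-1}\big(I+G_k(\Sigma^{(N-1)})^{-1}\big)\xi^{(N)}.
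\]
Since $(G_k+\Sigma^{(j)})^{-1}G_k=I-(G_k+\Sigma^{(j)})^{-1}\Sigma^{(j)}$, we get $|\xi^{(j+1)}|\le c(1+\sigma_j)^2|\xi^{(N)}|$. Equations \eqref{eq:upd} and \eqref{eq:kal} give $\sigma_{j+1}\le1+(\sigma_j+|\xi^{(j+1)}|^2)/t_k$, and the recursion follows. Induction from $\sigma_0=1$ gives \eqref{eq:close}.
\end{proof}

The upper bound is more delicate. Heuristically, $\|\Sigma_k\|$ is of order $\|P_k\|^2$, and \eqref{eq:lyap} bounds $|m_k|^2$ only by a large multiple of $\|P_k\|^2$. To close the estimate we lower this last exponent to $8/5$.

\begin{lemma}\label{lem:ceil}
The unconstrained filter is admissible. Moreover, $\|P_k\|+|m_k|\le R^c$ for $R$ as in (F3).
\end{lemma}
\begin{proof}
Fix $n$ and $R\ge\max\{2+\log n,|\theta_1|,\dots,|\theta_n|\}$. All time indices below are at most $n$. Write $W_j=\hS_j^{-1}$, so that $\|W_j\|\le R^c$ by Lemma~\ref{lem:floor}, and let $\bar p=2+\max_{0\le k\le n}\|P_k\|$.

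\emph{Step 1: large updates are rare.} We have $P_k\le P_0+kI$, and \eqref{eq:lyap} gives $m_k^TP_k^{-1}m_k\le kR^c$. Hence $|m_k|^2$ and $\|\Sigma_k\|$ are at most $k^2R^c$. By \eqref{eq:upd},
\[
\det(t_k\Sigma_k)\ge\det(t_{k-1}\Sigma_{k-1})\big(1+\xi_k^T\Sigma_{k-1}^{-1}\xi_k/t_{k-1}\big).
\]
Taking logarithms and summing, we obtain
\begin{equation}\label{eq:rare}
\sum_{k\le n}\min\{1,\zeta_k\}\le c\log(nR)\le R^c.
\end{equation}

\emph{Step 2: the weights in the mean.} Let $J_j=P_j(P_j+I)^{-1}$. This matrix is symmetric and $\|J_j\|\le1-1/\bar p$. The information form of the filter is
\[
P_j^{-1}=(P_{j-1}+I)^{-1}+W_j,\qquad P_j^{-1}m_j=J_{j-1}P_{j-1}^{-1}m_{j-1}+W_j\theta_j.
\]
Fix $k$ and a unit vector $u$. Put $x_k=P_ku$ and $x_j=J_jx_{j+1}$ for $j<k$, and let $z_j=P_j^{-1}x_j$ and $g_j=W_jx_j$. Then
\begin{equation}\label{eq:mean}
u^Tm_k=z_0^Tm_0+\sum_{j=1}^kg_j^T\theta_j,\qquad x_j-x_{j-1}=z_{j-1},\qquad z_j-z_{j-1}=g_j.
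\end{equation}
Summing the increments of $x_j^Tz_j$ gives
\begin{equation}\label{eq:energy}
z_0^TP_0z_0+\sum_{j=1}^k\big(x_j^TW_jx_j+|z_{j-1}|^2\big)=u^TP_ku\le\bar p.
\end{equation}
Thus $\sum_j|g_j|^2\le R^c\bar p$, and $h_j=z_{j-1}^Tg_j$ satisfies $\sum_j|h_j|\le R^c\bar p$. Since $|x_j|\le\bar p(1-1/\bar p)^{k-j}$, the indices $j\le k-2\bar p\log\bar p$ contribute at most $R^c$ to $\sum_j|g_j|$. As $\log\bar p\le R^c$, there are at most $R^c\bar p$ other indices.

\emph{Step 3: a second energy estimate.} For $1\le j<k$, \eqref{eq:mean} gives
\[
h_{j+1}-h_j=|g_j|^2+z_j^TW_{j+1}z_j+z_j^T(W_{j+1}-W_j)x_j.
\]
Let $\eta=\zeta_*\bar p^{-1/5}$. Call an integer $j$ good if $1\le j<k$ and $\zeta_j,\zeta_{j+1}\le\eta$, and bad otherwise. For good $j$, \eqref{eq:close} at times $j$ and $j+1$ shows that $W_j$ and $W_{j+1}$ are each at most $1+c\eta$ times the other. The last term above is then at most $z_j^TW_{j+1}z_j+c\eta^2x_j^TW_jx_j$ in absolute value, so
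\[
|g_j|^2\le h_{j+1}-h_j+c\eta^2x_j^TW_jx_j.
\]
Multiply by $\chi_j=\min\{1,\eta^2\,\mathrm{dist}(j,\text{bad integers})\}$ and sum by parts. As $|\chi_j-\chi_{j-1}|\le\eta^2$, this gives $\sum_j\chi_j|g_j|^2\le R^c\eta^2\bar p$. By \eqref{eq:rare}, at most $R^c\eta^{-3}$ indices in $[1,k]$ have $\chi_j<1$. We apply the Cauchy--Schwarz inequality separately to the indices with $\chi_j=1$ and with $\chi_j<1$. With Step~2 this gives
\[
\Big(\sum_{j=1}^k|g_j|\Big)^2\le R^c\big(1+\eta^2\bar p^2+\eta^{-3}\bar p\big)\le R^c\bar p^{8/5}.
\]
By \eqref{eq:mean} and \eqref{eq:energy}, $|m_k|^2\le R^c\bar p^{8/5}$.

\emph{Step 4: conclusion.} The matrix $\Sigma_k$ is a convex combination of $\Sigma_0$ and the matrices $P_j+\xi_j\xi_j^T$. Hence $\bar\sigma=\max_{0\le k\le n}\|\Sigma_k\|\le R^c\bar p^{8/5}$. If $\zeta_k\le\zeta_*$, then $\hS_k\le2\bar\sigma I$, and
\[
\|P_k\|\le\big((\|P_{k-1}\|+1)^{-1}+(2\bar\sigma)^{-1}\big)^{-1}\le\max\{\|P_{k-1}\|,\sqrt{2\bar\sigma}\}.
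\]
By \eqref{eq:rare} there are at most $R^c$ other steps, and each increases $\|P_k\|$ by at most one. Therefore $\bar p\le R^c+\sqrt{2\bar\sigma}\le R^c\bar p^{4/5}$, which gives $\bar p\le R^c$. The bounds on $m_k$ and $\Sigma_k$ follow. Since $t_k(\Sigma_k-\Sigma_{k-1})=P_k+\xi_k\xi_k^T-\Sigma_{k-1}$, so does (F3).
\end{proof}

\begin{lemma}\label{lem:gen}
Let $A_k,H_k,Q_k,Q_k^{-1}$ be bounded, with $H_kQ_{k-1}H_k^T\ge Q_*$. Suppose that the ordinary Kalman filter with unit measurement covariance has bounded error covariances. If only an upper bound $\mu_2$ is imposed, the filter is admissible.
\end{lemma}
The assumption on the ordinary filter holds for uniformly completely observable and controllable models \cite[Lemma~7.1]{Jaz}.
\begin{proof}
Only (F3) remains. For a discarded update, $\hS_k=\Sigma_{k-1}$ is bounded. Otherwise $|\xi_k|^2\le ct_k$, so $\zeta_k\le R^c$, and the recursion in Lemma~\ref{lem:floor} gives $\|\hS_k\|\le R^c$ because $N$ is fixed. The Riccati recursion is monotone and jointly homogeneous in $P_0$ and the two noise covariances, so $\|P_k\|\le R^c$. Hence $P_k^-\ge(1+R^{-c})A_{k-1}P_{k-1}A_{k-1}^T$, and \eqref{eq:lyap} yields
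\[
m_k^TP_k^{-1}m_k\le(1+R^{-c})^{-1}m_{k-1}^TP_{k-1}^{-1}m_{k-1}+R^c.
\]
Iterating gives $|m_k|\le R^c$, and (F3) follows from \eqref{eq:upd}.
\end{proof}

We turn to the sampler, under the assumptions of Theorem~\ref{th:main}. Fix a small $\varepsilon\in(0,1/b)$ and a large horizon $n$, and put
\[
R=n^\varepsilon,\qquad B=\{x:|x|\le R\},\qquad \pi_B=\pi(\,\cdot\mid B).
\]
The constants $c$ do not depend on $n$ or $\varepsilon$. They depend on $\pi$ only through $M_0$ and, for Gaussian proposals, the connectivity parameters. Other quantities depending on $\pi$ or $\theta_0$ are at most $R$ for large $n$.

For Gaussian proposals, we replace each $Z_k$ with probability $n^{-3}$ by a spherical Cauchy vector. This is only a device of the proof, and it changes the probability of any event in $\cF_n$ by at most $n^{-2}$. In both cases the increment density is $q_C(z)=(\det C)^{-1/2}\varphi(z^TC^{-1}z)$, where
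\begin{equation}\label{eq:phi}
|y^j\varphi^{(j)}(y)|\le c_jK_n^j\varphi(y),\qquad y\ge0,
\end{equation}
with $K_n=1$ for Student proposals and $K_n=\log n$ for the mixture. For the Gaussian component, \eqref{eq:phi} is clear when $y\le12\log n$. For larger $y$ we have $y^je^{-y/2}\le n^{-3}y^je^{-y/4}$, which is dominated by the Cauchy component.

The Metropolis kernel $\Pi_C$ is self-adjoint on $L^2(\pi)$, with Dirichlet form
\begin{align*}
\cE_C(v)&=\langle v,(I-\Pi_C)v\rangle\\
&=\frac12\iint(v(x)-v(y))^2q_C(x-y)\min\{\pi(x),\pi(y)\}\,\ud x\,\ud y.
\end{align*}
It satisfies $0\le\Pi_C\le I$, by an argument of Baxendale \cite{Bax}. Indeed, rejections contribute a nonnegative multiplication operator, $q_C$ is positive definite as a mixture of centred Gaussians, and $\min\{\pi(x),\pi(y)\}=\int_0^\infty\one\{\pi(x)>t\}\one\{\pi(y)>t\}\,\ud t$.

Next we build a Hilbert space for the state and the parameter together. A \emph{chart} with constant $L\ge1$ is a map $s\mapsto C(s)>0$ on a compact box $\cS\subset\R^{\bar d}$, continuous, and smooth on each of finitely many slabs in the first coordinate, such that
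\[
\|C^{-1/2}(\partial^\beta C)C^{-1/2}\|\le L,\qquad\beta\in\{0,1\}^{\bar d}.
\]
Apply the chain rule and \eqref{eq:phi}, in coordinates where $C(s)=I$ at the point considered. This gives $|\partial^\beta q_{C(s)}|\le(cLK_n)^{|\beta|}q_{C(s)}$. We may therefore fix $\Lambda=cLK_n$ so that
\begin{equation}\label{eq:qder}
|\partial^\beta q_{C(s)}|\le(\eta\Lambda)^{|\beta|}q_{C(s)},\qquad\text{where now }\eta=2^{-\bar d}/5.
\end{equation}
On an interval, let $\omega_1$ be $\Lambda/2$ times Lebesgue measure, and let $\omega_0$ be $\omega_1$ plus a mass $1/2$ at each endpoint. Integration by parts shows that the squared norm $\int u^2\ud\omega_0+\Lambda^{-2}\int(u')^2\ud\omega_1$ has reproducing kernel $e^{-\Lambda|s-s'|}$. The tensor product of these spaces is a space $\cK$ of functions on $\cS$, with kernel and norm
\[
\Psi(s,s')=e^{-\Lambda|s-s'|_1},\qquad
\|u\|_\cK^2=\sum_{\beta\in\{0,1\}^{\bar d}}\int u_\beta^2\,\ud\omega_\beta.
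\]
Here $u_\beta=\Lambda^{-|\beta|}\partial^\beta u$ and $\omega_\beta=\bigotimes_i\omega_{\beta_i}$. Note that $\omega_\beta\le\omega_{\beta'}$ when $\beta'\le\beta$. On $\cH=L^2(\pi;\cK)$ define
\[
(\bP u)(\cdot,s)=\Pi_{C(s)}u(\cdot,s),\qquad \sV u=\one_B\,(u-\pi_Bu).
\]
The operator $\sV$ is an orthogonal projection.

\begin{lemma}\label{lem:contr}
We have $\|\bP\|\le1$. Suppose also that $T\ge1$ and
\begin{equation}\label{eq:poinc}
\int_B(v-\pi_Bv)^2\,\ud\pi\le T\cE_{C(s)}(v),\qquad v\in L^2(\pi),\ s\in\cS.
\end{equation}
Then $\|\bP^*F\|^2\le\|F\|^2-\|\sV F\|^2/(25T)$ for all $F\in\cH$.
\end{lemma}
\begin{proof}
Fix $s$ and omit $C(s)$ from the notation. The product rule gives
\[
(\bP u)_\beta=\Pi u_\beta+h_\beta,\qquad
h_\beta=\sum_{\beta'<\beta}\Lambda^{-|\beta-\beta'|}(\partial^{\beta-\beta'}\Pi)u_{\beta'}.
\]
Let $a_\beta=\sum_{\beta'<\beta}\cE(u_{\beta'})^{1/2}$. Differentiating the bilinear Dirichlet form and using \eqref{eq:qder} and the Cauchy--Schwarz inequality, we get $|\langle v,h_\beta\rangle|\le\eta a_\beta\cE(v)^{1/2}$. Since $0\le\Pi\le I$, we have $\cE(\Pi v)\le\cE(v)\le\|v\|^2$ and $\|\Pi v\|^2\le\|v\|^2-\cE(v)$. So $\|h_\beta\|\le\eta a_\beta$, and in $L^2(\pi)$
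\begin{align*}
\|(\bP u)_\beta\|^2&\le\|u_\beta\|^2-\cE(u_\beta)+2\eta a_\beta\cE(u_\beta)^{1/2}+\eta^2a_\beta^2\\
&\le\|u_\beta\|^2-\tfrac34\cE(u_\beta)+5\eta^2a_\beta^2,\\
\|(u-\bP u)_\beta\|^2&\le2\cE(u_\beta)+2\eta^2a_\beta^2.
\end{align*}
Put $\mathfrak E(u)=\sum_\beta\int\cE(u_\beta)\,\ud\omega_\beta$. The ordering of the measures gives $\sum_\beta\int a_\beta^2\,\ud\omega_\beta\le4^{\bar d}\mathfrak E(u)$. Hence, in $\cH$,
\[
\|\bP u\|^2\le\|u\|^2-\tfrac12\mathfrak E(u),\qquad\|u-\bP u\|^2\le3\mathfrak E(u).
\]
This proves the first claim. Now take $u=\bP^*F$ and $y=\|F\|^2-\|u\|^2$. Then
\[
\|F-\bP u\|^2=\|F\|^2-2\|u\|^2+\|\bP u\|^2\le y-\tfrac12\mathfrak E(u).
\]
In particular $\mathfrak E(u)\le2y$. By \eqref{eq:poinc}, $\|\sV u\|^2\le T\mathfrak E(u)$. Therefore
\[
\|\sV F\|\le\|F-\bP u\|+\|\bP u-u\|+\|\sV u\|\le\sqrt y+\sqrt{6y}+\sqrt{2Ty}\le5\sqrt{Ty}.\qedhere
\]
\end{proof}

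Consider a random triple $(\theta,s,w)\in\R^d\times\cS\times[0,1]$ whose weighted law has the form $\E[w;\theta\in\ud x,s\in\ud s']=\pi(\ud x)\varrho_x(\ud s')$. Its \emph{embedding} is $F(x)=\int\Psi(s',\cdot)\varrho_x(\ud s')$. We have
\begin{equation}\label{eq:emb}
\|F(x)\|_\cK^2=\iint\Psi\,\ud\varrho_x\,\ud\varrho_x\le\varrho_x(\cS)^2.
\end{equation}
If $F\in\cH$, then $\E[w\,u(\theta,s)]=\langle F,u\rangle$ for all $u\in\cH$. The next lemma allows the parameter to depend on the whole past.

\begin{lemma}\label{lem:step}
Let $(s_k,w_k)$ be adapted, with $C_k=C(s_k)$ whenever $w_k>0$. Suppose that $(\theta_{k-1},s_{k-1},w_{k-1})$ has an embedding $F_{k-1}\in\cH$, and that for a constant $a\ge0$
\[
w_k\le w_{k-1}\exp(a-\Lambda|s_k-s_{k-1}|_1).
\]
Then $(\theta_k,s_k,w_k)$ has an embedding $F_k$, and $\|F_k\|\le e^a\|\bP^*F_{k-1}\|$.
\end{lemma}
\begin{proof}
A Metropolis step preserves absolute continuity with respect to $\pi$. Let $u$ be the product of a bounded function of $x$ and an element of $\cK$. Conditioning on $\cF_{k-1}$ gives $\E[w_{k-1}u(\theta_k,s_{k-1})]=\langle F_{k-1},\bP u\rangle$. Hence $(\theta_k,s_{k-1},w_{k-1})$ has embedding $\bP^*F_{k-1}$. For any two realisations of the process, the triangle inequality gives
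\[
w_kw_k'\Psi(s_k,s_k')\le e^{2a}w_{k-1}w_{k-1}'\Psi(s_{k-1},s_{k-1}').
\]
Integrate over two independent realisations, each conditioned on $\theta_k=x$. By \eqref{eq:emb}, $\|F_k(x)\|_\cK\le e^a\|(\bP^*F_{k-1})(x)\|_\cK$ for $\pi$-almost every $x$.
\end{proof}

The first application takes the place of a drift condition.

\begin{lemma}\label{lem:conf}
There is a constant $c_1$ such that the events
\[
\cA_k=\{\theta_j\in B\text{ and }R^{-c_1}\le\lambda_j\le R^{c_1}\text{ for all }j\le k\}
\]
satisfy $\Prob(\cA_n)\ge1-3/n$ for large $n$. Also $\pi(B^c)\le n^{-2}$. For Student proposals and unbounded support, we require here that $p\ge c/\varepsilon$.
\end{lemma}
\begin{proof}
Let $k_B$ be the exit time from $B$. The lemma is trivial for bounded support, since the scale is then truncated. So assume $\tau=1$.

\emph{Step 1: the parameter path is short.} We use Thompson's metric $\rho(C,C')=\|\log(C^{-1/2}C'C^{-1/2})\|$, which is invariant under congruence. By (F1),
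\[
\rho(C_{k-1},C_k)\le\gamma_k+\log\frac{t_k}{t_{k-1}}+\log\frac{\det(t_k\Sigma_k)}{\det(t_{k-1}\Sigma_{k-1})}.
\]
For $k<k_B$ and $k\le n$, (F3) gives $\|\Sigma_k\|\le n$. Thus $l_k=\sum_{j\le k}\rho(C_{j-1},C_j)\le J$, where $J=\lceil c\log n\rceil$. Interpolating along geodesics gives a $1$-Lipschitz curve $\Gamma$ on $[0,J]$ with $\Gamma(l_k)=C_k$ for these $k$.

\emph{Step 2: a family of charts.} Choose a finite set $\mathcal N$ of symmetric matrices of norm at most $2$ whose exponentials form a $1$-net of the $\rho$-ball of radius $2$ about $I$. For a word $(Y_1,\dots,Y_J)\in\mathcal N^J$, put $U(0)=C_0^{1/2}$ and $U(i+t)=U(i)e^{tY_{i+1}/2}$ for $0\le t\le1$. Then
\[
C(l,X)=U(l)e^XU(l)^T,
\]
for $l\in[0,J]$ and symmetric $X$ with entries in $[-4,4]$, is a chart. Its constant is $L=c$, because $\|U^{-1}U'\|\le1$.

For a fixed word, define the adapted process
\[
s_k=\big(l_k,\ \log(U(l_k)^{-1}C_kU(l_k)^{-T})\big),\qquad k<k_B,\ k\le n.
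\]
For every path, some word keeps all the $s_k$ in the box. Indeed, the letters can be chosen successively so that $\rho(U(i)U(i)^T,\Gamma(i))\le1$ at the integers, and then this distance is at most $4$ on $[0,J]$. If $s_{k-1}$ and $s_k$ lie in the box, then
\[
|s_k-s_{k-1}|_1\le c(l_k-l_{k-1}).
\]
This is trivial if $l_k-l_{k-1}\ge1$. Otherwise $U(l_k)^{-1}U(l_{k-1})=I+O(l_k-l_{k-1})$, and the logarithm is Lipschitz on compact sets of positive definite matrices.

\emph{Step 3: the exit probability.} Fix a word and $j\le n$. For $k\ge j$, consider the event that the first acceptance occurs at time $j$, that $k<k_B$, and that $s_0,\dots,s_k$ lie in the box. Let $w_k=\exp(-\Lambda\sum_{i\le k}|s_i-s_{i-1}|_1)$ on this event and $w_k=0$ elsewhere. On the event, $w_k\ge e^{-c\Lambda J}$.

We have $C_{j-1}\ge n^{-c}I$, so the weighted law of $\theta_j$ has $\pi$-density at most $n^c/\pi(\theta_0)$. By \eqref{eq:emb}, $\|F_j\|\le n^c$. Lemmas~\ref{lem:contr} and~\ref{lem:step}, with $a=0$, give $\|F_k\|\le n^c$ for $j\le k\le n$. The constant function has $\|1\|_\cK^2=(1+\Lambda J/2)(1+4\Lambda)^{\bar d-1}\le n$. Hence
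\[
\E[w_k;\theta_{k+1}\notin B]=\langle F_k,\bP\one_{B^c}\rangle\le n^c\pi(B^c)^{1/2}.
\]
The probability of exiting at the first acceptance, by time $n$, is at most $n^c\pi(B^c)$. Summing over $j$, $k$ and the $|\mathcal N|^J\le n^c$ words gives
\begin{equation}\label{eq:exit}
\Prob(k_B\le n)\le\exp(cK_n\log n)\,\pi(B^c)^{1/2}.
\end{equation}
By (A2), the right-hand side is at most $1/n$ for large $n$. This also gives $\pi(B^c)\le n^{-2}$.

\emph{Step 4: an untruncated scale.} Let $\alpha_k'=\alpha_k\one\{\theta_*\in B\}$. For $k\le\min\{n,k_B\}$ we have $R^{-1}I\le\Sigma_{k-1}\le R^bI$. Also $|\nabla\log\pi|\le R^c$ within distance one of $B$. So there is $c_2$ such that, for these $k$,
\begin{align*}
\lambda_{k-1}\le R^{-c_2}&\ \Longrightarrow\ \E[\alpha_k\mid\cF_{k-1}]\ge\bar\alpha,\\
\lambda_{k-1}\ge R^{c_2}&\ \Longrightarrow\ \E[\alpha_k'\mid\cF_{k-1}]\le\mathrm{vol}(B)\sup q_{C_{k-1}}\le\bar\alpha.
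\end{align*}
The sum of $\alpha_k-\alpha_k'$ over $k\le\min\{n,k_B\}$ has expectation $\Prob(k_B\le n)$, so it exceeds one with probability at most $1/n$. Consider the martingale $\sum_k\gamma_k(\alpha_k-\E[\alpha_k\mid\cF_{k-1}])$ and its analogue for $\alpha_k'$. Since $\sum_k\gamma_k^2<\infty$, the maximal Azuma--Hoeffding inequality shows that both stay in $[-\log R,\log R]$ with probability $1-o(1/n)$. Outside the exceptional events, sum the increments of $\log\lambda_k$ from its last visit to $[-c_2\log R,c_2\log R]$. This gives $|\log\lambda_k|\le(c_2+2)\log R+2\bar\gamma$ for all $k\le n$.
\end{proof}

The second application gives mixing. Let $\kappa=r^2/(2\lambda_-)$ for Gaussian proposals with a truncated scale, and $\kappa=0$ otherwise. Then $\delta_0=(\tau-\kappa)/12>0$. Let $\cB$ be the event that some proposal is accepted by time $n_0=\lceil n/4\rceil$.

\begin{lemma}\label{lem:mix}
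If $\varepsilon$ is small enough and $n$ is large, then $\Prob(\cA_n\cap\cB)\ge1-4/n$. Moreover, for $g\in L^2(\pi)$ with $\pi(g)=0$ and $n/2\le k\le n$,
\begin{equation}\label{eq:mix}
\big|\E[Yg(\theta_k);\cA_k\cap\cB]\big|\le n^{-4\delta_0}\|g\|_{L^2(\pi)}.
\end{equation}
Here either $Y=1$, or $Y\in[0,1]$ is $\cF_j$-measurable with $n/2\le j\le k-n^{1-4\delta_0}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the chart.} Let $\lambda_*=\lambda_-$ for a truncated scale and $\lambda_*=R^{-c_1}$ otherwise, and put $\varpi=\lambda_*/(b+1+\log n)$. On $\cA_k$ we have $R^{-c}I\le C_k-\varpi I\le R^cI$. Use the chart $C(X)=\varpi I+X^2$, for symmetric $X$ with entries in $[-R^c,R^c]$, and let $s_k=(C_k-\varpi I)^{1/2}$ on $\cA_k$. Then $L$, $\Lambda$ and $\|1\|_\cK$ are at most $R^c$. By (F3), on $\cA_k$,
\begin{equation}\label{eq:slow}
\Lambda|s_k-s_{k-1}|_1\le R^ck^{-\tau}.
\end{equation}

\emph{Step 2: the Poincar\'e inequality.} We use a path argument as in \cite{DS}. First we choose chains as in Definition~\ref{def:conn} whose steps $z$ satisfy $q_{C(s)}(z)\ge q_*=R^{-c}n^{-\kappa}$ for all $s$.

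For Student proposals take $\ell=0$, and let $D_0$ be a fixed bounded set of positive volume on which $\pi$ is bounded away from zero. The steps have length at most $2R$, so $q_{C(s)}(z)\ge R^{-c}$, and the other two conditions hold with $M=1$. For Gaussian proposals, $q_{C(s)}(z)\ge R^{-c}e^{-|z|^2/(2\varpi)}$. For a truncated scale take $j=1$ in the definition, and note that $(r+R^{-1})^2/(2\varpi)\le\kappa\log n+c$. Otherwise $r=0$, and we take $j$ so large that $R^{-2j}\le\varpi$.

Fix $x\in B$ with $\pi(x)>0$, and let $v_i$ be the Lebesgue average of $v$ over $D_i$. By Jensen's inequality,
\begin{align*}
\pi(x)(v_{i+1}-v_i)^2&\le2R^{3M}q_*^{-1}\cE_{C(s)}(v),\qquad 0\le i<\ell,\\
\pi(x)(v(x)-v_\ell)^2&\le R^{2M}q_*^{-1}\int(v(x)-v(y))^2q_{C(s)}(x-y)\min\{\pi(x),\pi(y)\}\,\ud y.
\end{align*}
The Cauchy--Schwarz inequality along the chain now bounds $\pi(x)(v(x)-v_0)^2$. Since $v_0$ does not depend on $x$, integration over $B$ proves \eqref{eq:poinc} with $T=R^cn^\kappa$.

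The chain for $x=\theta_0$ shows that the acceptance probability at $\theta_0$ is at least $R^{-2M}q_*\ge1/T$ for each $s$. Thus $\Prob(\cA_n\setminus\cB)\le(1-1/T)^{n/4}\le1/n$ if $\varepsilon$ is small.

\emph{Step 3: a recursion.} Let $j\ge n_0$ and let $Y\in[0,1]$ be $\cF_j$-measurable. For $k\ge j$, let $F_k$ be the embedding with weight $w_k=Y\one_{\cA_k\cap\cB}$. Split according to the first acceptance time, as in Lemma~\ref{lem:conf}. Lemma~\ref{lem:step} and \eqref{eq:slow} show that $F_j$ exists and
\begin{equation}\label{eq:crude}
\|F_j\|^2\le\exp(R^cn^{1-\tau}).
\end{equation}
Let $b_k=\|\int F_k\,\ud\pi\|_\cK^2=\E[w_kw_k'\Psi(s_k,s_k')]\le1$, where primes denote an independent copy. Since $F_k$ vanishes outside $B$,
\[
\|\sV F_k\|^2=\|F_k\|^2-b_k/\pi(B).
\]
Let $a=R^cn^{-\tau}$ bound the right-hand side of \eqref{eq:slow} for $k>n_0$, and put $p_k=\Prob(\cA_{k-1}\setminus\cA_k)$. Lemmas~\ref{lem:contr} and~\ref{lem:step}, and the formula for $b_k$, give
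\[
\|F_k\|^2\le e^{2a}\Big(\|F_{k-1}\|^2-\frac{\|\sV F_{k-1}\|^2}{25T}\Big),\qquad b_k\ge e^{-2a}b_{k-1}-2p_k.
\]
For small $\varepsilon$ we have $aT=R^cn^{-12\delta_0}\to0$. Since $\pi(B)\ge1/2$, it follows that
\[
\|\sV F_k\|^2\le\Big(1-\frac1{50T}\Big)\|\sV F_{k-1}\|^2+10a+4p_k.
\]
As $\sum_kp_k\le3/n$, iteration gives
\begin{equation}\label{eq:rec}
\|\sV F_k\|^2\le e^{-(k-j)/(50T)}\|F_j\|^2+R^cn^{-12\delta_0}.
\end{equation}

\emph{Step 4: conclusion.} First take $Y=1$, $j=n_0$ and $k\ge n/2$. By \eqref{eq:crude}, the first term in \eqref{eq:rec} is at most $\exp(R^cn^{1-\tau}-R^{-c}n^{1-\kappa})\le1/n$. In particular $\|F_k\|^2\le3$. By \eqref{eq:emb}, decreasing the weight decreases the norm. So $\|F_j\|^2\le3$ for any $Y$ when $j\ge n/2$. Since $50T\log n\le n^{1-4\delta_0}$, we obtain $\|\sV F_k\|\le R^cn^{-6\delta_0}$ in both cases of the lemma. Finally, regarding $g$ as a function which is constant in $s$,
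\[
\E[w_kg(\theta_k)]=\langle\sV F_k,g\rangle+\pi_B(g)\,\E w_k.
\]
Here $\|g\|_\cH\le R^c\|g\|_{L^2(\pi)}$ and $|\pi_B(g)|\le2\pi(B^c)^{1/2}\|g\|_{L^2(\pi)}$. This proves \eqref{eq:mix} for small $\varepsilon$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\varepsilon$ as in Lemma~\ref{lem:mix}, and then $p$ as in Lemma~\ref{lem:conf}. For Student proposals, both depend only on the quantities listed in (A2). The total variation bound follows from \eqref{eq:mix} with $k=n$, $Y=1$ and $g$ a centred indicator.

For the strong law we may assume $f\ge0$. Write $f=f_1+f_2$ with $f_1=\min\{f,n^{\delta_0}\}$. Then $\pi(f_2)\le\pi(f^2)n^{-\delta_0}$, and \eqref{eq:mix} gives
\[
\E[f_2(\theta_k);\cA_k\cap\cB]=O(n^{-\delta_0}),\qquad n/2\le k\le n.
\]
The variables $Y_k=(f_1(\theta_k)-\pi(f_1))\one_{\cA_k\cap\cB}$ are bounded by $n^{\delta_0}$. Applying \eqref{eq:mix} to the positive and negative parts of $n^{-\delta_0}Y_j$ gives $\E[Y_jY_k]=O(n^{-3\delta_0})$ when $n/2\le j\le k-n^{1-4\delta_0}$. Hence $\E(\sum_{k\in\mathcal I}Y_k)^2=O(n^{2-2\delta_0})$, uniformly over intervals $\mathcal I\subset(n/2,n]$. By the inequalities of Chebyshev and Markov,
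\[
\Prob\Big(\Big|\sum_{k\in\mathcal I}(f(\theta_k)-\pi(f))\Big|>n^{1-\delta_0/2}\Big)=O(n^{-\delta_0/2}).
\]
This estimate also holds for the unmodified Gaussian proposal.

Take $n=2^i$ and $\delta=\delta_0/4$. Apply the estimate to $O(n^\delta)$ intervals $(n/2,k]$, whose right endpoints form a grid of mesh $O(n^{1-\delta})$ containing $n$. The total failure probability is $O(n^{-\delta})$, which is summable in $i$. By the Borel--Cantelli lemma, and since $f\ge0$ allows interpolation between grid points,
\[
\max_{n/2<k\le n}\Big|\sum_{n/2<j\le k}(f(\theta_j)-\pi(f))\Big|=O(n^{1-\delta})\qquad\text{almost surely}.
\]
Summing over the dyadic blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $\mathcal X$ be the support. We have $Q=I$, and after a translation $\theta_0=0$.

(ii) It suffices to show that $\pi$ is $r$-connected for each $r>\Delta(\pi)$. Choose $r'\in(\Delta(\pi),r)$. Any two points of $\mathcal X$ are joined by a finite sequence in $\mathcal X$ with steps at most $r'$. Otherwise the points reachable from one of them would be at distance at least $r'$ from the rest. Cover $\mathcal X$ by finitely many balls of radius $(r-r')/4$ centred in $\mathcal X$. Each contains a set of positive volume on which $\pi$ is bounded away from zero. Call two balls adjacent if they contain points at distance at most $r'$. This graph is connected, and points of adjacent balls are within distance $r$. Since $\pi$ is bounded, its paths to a fixed vertex give the required chains.

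(i) By Lemmas~\ref{lem:floor} and~\ref{lem:ceil}, the quantities $\Sigma_k,\Sigma_k^{-1},P_k,e_k,\xi_k$ are $O((\log k)^c)$, uniformly over inputs in $\mathcal X$. By \eqref{eq:close}, the differences between $\Sigma_{k-1}$, $\hS_k$ and $\Sigma_k$ are $O((\log k)^c/k)$. Put
\[
\Theta_k=S_k^{-1}-S_k^{-1}e_ke_k^TS_k^{-1},\qquad\text{where } S_k=I+P_{k-1}+\hS_k.
\]
By \eqref{eq:kal}, $P_k\le\hS_k$ and $P_k+\xi_k\xi_k^T=\hS_k-\hS_k\Theta_k\hS_k$. Therefore
\begin{align}
\Sigma_k-\Sigma_{k-1}&=-t_k^{-1}\hS_k\Theta_k\hS_k+O(k^{-3/2}),\label{eq:d1}\\
\Sigma_k^{-1}-\Sigma_{k-1}^{-1}&=t_k^{-1}\Theta_k+O(k^{-3/2}).\label{eq:d2}
\end{align}

We first show that the covariance can become small. Feed the filter with $\theta_k\equiv0$. By \eqref{eq:lyap}, $\sum_k|S_k^{-1}e_k|^2\le\sum_ke_k^TS_k^{-1}e_k<\infty$. Then \eqref{eq:d1} shows that $\Sigma_k$ is bounded, and hence so is $S_k$. It follows that $e_k\to0$ and, by \eqref{eq:d2}, that $\Sigma_k\to0$. Fix a small $\epsilon\in(0,1/4)$ and then a large $k_0$. The filter is continuous in its inputs. So the event $E_0$ that $Z_1,\dots,Z_{k_0}$ are all sufficiently small, which has positive probability, implies $\|\Sigma_{k_0}\|<\epsilon/2$ and $|e_{k_0}|<1$.

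Next we show that it can stay small. Let $L_k=\sum_{k_0<j\le k}t_j^{-1}$ and
\[
E_1=\Big\{\sum_{k_0<j\le k}t_j^{-1}(|Z_j|^2-d)\le1\text{ for all }k>k_0\Big\}.
\]
Kolmogorov's inequality gives $\Prob(E_1)\ge1/2$ for large $k_0$. We claim that on $E_0\cap E_1$, for $k\ge k_0$,
\begin{equation}\label{eq:trap}
\Sigma_k^{-1}\ge\big(\epsilon^{-1}+(1-c_3\epsilon)L_k\big)I,\qquad|e_k|\le1+2\,\mathrm{diam}\,\mathcal X,
\end{equation}
where $c_3$ does not depend on $\epsilon$ or $k_0$, and $\epsilon$ is chosen below $1/c_3$. This holds at $k_0$. Assume it up to time $k-1$, and put $y_k=\|\Sigma_{k-1}\|+k^{-3/4}$. For large $k_0$, both $\|\hS_{k-1}\|$ and $\|\hS_k\|$ are at most $y_k\le2\epsilon$. We have
\[
e_k=\theta_k-\theta_{k-1}+\xi_{k-1},\qquad|\xi_{k-1}|\le y_k|e_{k-1}|.
\]
This gives the bound on $e_k$ in \eqref{eq:trap}, and also $|e_k|\le\sqrt{\lambda y_k}\,|Z_k|+cy_k$. Since $I\le S_k\le(1+2y_k)I$,
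\begin{equation}\label{eq:theta}
\|\Theta_k-I\|\le cy_k(1+|Z_k|^2).
\end{equation}
Summing \eqref{eq:d2} and using $E_1$, we find for large $k_0$ that
\[
\Sigma_k^{-1}\ge\big(2\epsilon^{-1}+L_k-2c\epsilon((1+d)L_k+1)-1\big)I.
\]
For small $\epsilon$ this proves \eqref{eq:trap}. In particular $y_k\to0$. Almost surely $\sum_{j\le k}t_j^{-1}(1+|Z_j|^2)=O(\log k)$. So \eqref{eq:d2} and \eqref{eq:theta} give $\Sigma_k^{-1}/\log k\to I$ almost surely on $E_0\cap E_1$. These two events are independent, which proves (i).

(iii) Partition $\mathcal X$ into $\mathcal X_1\ni\theta_0$ and $\mathcal X_2$, at distance $h>\sqrt{2\lambda}$. The set $\mathcal X_2$ is non-empty and relatively open in the support, so $\pi(\mathcal X_2)>0$. Choose $\epsilon$ above so that $h^2(1-c_3\epsilon)>2\lambda$, and choose $E_0$ so that it also forces $\theta_1,\dots,\theta_{k_0}\in\mathcal X_1$. Let
\[
E_2=\big\{\lambda|Z_k|^2<h^2\big(\epsilon^{-1}+(1-c_3\epsilon)L_{k-1}\big)\text{ for all }k>k_0\big\}.
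\]
The conditions defining $E_2$ are independent, and each has positive probability. The $k$th fails with probability $k^{-h^2(1-c_3\epsilon)/(2\lambda)+o(1)}$, which is summable. Hence $\Prob(E_2)>0$. Both $E_1$ and $E_2$ are decreasing in the independent variables $|Z_k|$, $k>k_0$. Such events are nonnegatively correlated by Harris's inequality \cite{Harris}, so $\Prob(E_0\cap E_1\cap E_2)>0$. On this event, \eqref{eq:trap} shows that every proposed step after $k_0$ is shorter than $h$. The chain therefore never enters $\mathcal X_2$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains Theorem~1 of \cite{MSVH} whenever the gains decay polynomially. Under the hypotheses of that theorem, $\mu_1I\le\Sigma_k\le\mu_2I$ and $\|\Sigma_k-\Sigma_{k-1}\|\le c/t_k$ \cite[Lemma~8]{MSVH}. The filter is thus admissible with every $Q_*$. Taking $Q_*$ large makes $\Delta(\pi)$ arbitrarily small, so (A3) holds.
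\end{remark}

\section{Examples}\label{sec:ex}
Student proposals need no connectivity, so we consider Gaussian proposals.

\subsection{Log-concave densities and densities with regular contours}
Suppose that there are a ball $B_0$ and a constant $c_0>0$ such that $\pi\ge c_0\pi(x)$ on the convex hull of $B_0\cup\{x\}$, for every $x$. Then $\pi$ is $0$-connected. In Definition~\ref{def:conn}, take for $D_0$ the ball of radius $R^{-j}/4$ concentric with $B_0$, let $\ell=\lceil R^{j+2}\rceil$, and put $D_i=(1-\frac i{\ell+1})D_0+\frac i{\ell+1}x$.

Every log-concave density has this property and has exponentially decaying tails. The property also holds for bounded, positive, continuously differentiable densities which satisfy the contour condition used in \cite{SV,Vscale},
\[
\limsup_{|x|\to\infty}\frac{x^T\nabla\pi(x)}{|x|\,|\nabla\pi(x)|}<0.
\]
Indeed, along a segment from $x$ to a point of the unit ball, $\pi$ is nondecreasing until the segment enters a fixed compact set, where $\pi$ is bounded below. The tails need only be lighter than log-normal in the sense of (A2), whereas \cite{SV,Vscale} require super-exponential decay.

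\subsection{Banana-shaped distribution and Gaussian mixtures}
Suppose that $\pi>0$ and that $\nabla\log\pi$ has polynomial growth. Suppose also that, for some $M$, each $x$ is joined to a fixed point by a curve of length at most $(2+|x|)^M$ on which $\pi\ge(2+|x|)^{-M}\pi(x)$. Balls of polynomially small radius placed along the curve show that $\pi$ is $0$-connected.

The banana-shaped distribution used in \cite{MSVH} is the image of a Gaussian under a volume preserving polynomial map with polynomial inverse. The images of segments to the mode are suitable curves. For a finite Gaussian mixture, go straight to the mean of the component which contributes most at $x$, and from there to the origin. Both targets satisfy the tail condition. Hence, for $\gamma_k=O(1/k)$, Theorem~\ref{th:main} applies to them with all three safeguards removed.

\subsection{Two intervals}
Let $\pi$ be uniform on $[-1-h,-h]\cup[h,1+h]$ with $h>0$, and use the unconstrained filter with a fixed scale. Then $\Delta(\pi)=2h/\sqrt Q$. The strong law holds for $h^2<\lambda Q/2$ and fails for $h^2>\lambda Q/2$. With Student proposals it holds for every $h$.

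\section{Conclusion and Discussion}\label{sec:disc}
We have extended the strong law for VBAM to square integrable functions and to targets of unbounded support. For the random walk model no covariance bounds are needed, and for smooth targets no scale bounds either. The proof covers any fixed number of variational passes, so the inner iteration need not be run to convergence.

The results also explain the role of the lower bound in \cite{MSVH}. Without it, the covariance can decay like $Q/\log k$. On a compact support and with a fixed scale, this is harmless to the strong law if the support is connected or the proposals are Student. With Gaussian proposals and a gap wider than $\sqrt{2\lambda}$, the algorithm is not valid without a safeguard. We have not estimated the probability of collapse, which may be very small when $Q$ is small.

Several cases remain open. We do not treat the critical gap $\Delta(\pi)=\sqrt{2\lambda}$, and we do not know whether (A3) is sharp for an adaptive scale. We assume polynomially decaying gains, and $\gamma_k=O(1/k)$ when the support is unbounded. The moment order $p$ has not been optimised. Finally, for general state space models the upper covariance bound is retained, because the proof of Lemma~\ref{lem:ceil} uses the random walk structure.

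\end{document}
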